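# Serial lot-sizing with non-speculative costs and stationary capacities: a short structural proof, and conditional limits on the $O(T^{3L})$ bound

Claude

*Autonomous unpublished manuscript*

***Abstract.*** Piñeyro, Viera and Cancela state that the serial capacitated lot-sizing problem with $L$ levels, $T$ periods, stationary capacities and concave non-speculative costs is solvable in $O(T^{3L})$ time. Under the same assumptions, we prove their two structural propositions in full by one extremal argument. A shortest-path computation then solves the problem in $O(T^{L(L+1)/2+1}\log T)$ time for fixed $L$. It meets the $O(T^{3L})$ bound when $L\le4$, and for any fixed $L$ when the capacities take at most three values. We do not prove that bound in general. Its original proof has a gap, and we show that, under the Exponential Time Hypothesis, the bound is false for all sufficiently large $L$. This last result uses nonlinear concave holding costs, which the original model allows.

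***Keywords:*** Capacitated lot-sizing; Serial supply chains; Computational complexity.

## 1. Introduction

A single item travels through $L$ levels, from a producer to a customer whose demand is known for $T$ periods. Each level has a limit on the amount it can handle per period, and pays both for its activity and for its stock. The Serial Capacitated Economic Lot-Sizing Problem (SCLSP) asks for the cheapest way to meet all demand on time.

Piñeyro, Viera and Cancela [11] study the case of stationary capacities and concave costs that are non-speculative with respect to the transfer. They show that some optimal solution consists of *ascending capacity constrained* (ACC) sequences, and they infer an $O(T^{3L})$ running time. Their algorithm, however, visits every ACC plan, and one level can have $2^{T-1}$ such plans. A new proof must therefore also supply a new algorithm.

Under the assumptions of [11], we obtain the following results.

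- Both dominance propositions of [11] follow from one short argument.
- For fixed $L$, the problem is solvable in $O(T^{L(L+1)/2+1}\log T)$ time. The bound $O(T^{3L})$ holds if $L\le4$ or if there are at most three distinct capacities.
- Under the Exponential Time Hypothesis (ETH), the exponent must grow quadratically in $L$ when nonlinear concave holding costs are allowed.

We thus fall short of the general $O(T^{3L})$ statement, and the third result shows that proving it would refute the ETH.

Section 2 reviews earlier work and Section 3 states the problem. Sections 4 and 5 give the structure of optimal solutions and the algorithm. Section 6, which they do not depend on, gives the lower bound. Section 7 concludes.

## 2. Literature Review

For one level with stationary capacity and concave costs, Florian and Klein [5] gave an $O(T^4)$ algorithm. For non-increasing set-up and unit costs, Bitran and Yanasse [2] obtained optimal plans with $y_{t-1}x_t(C_t-x_t)=0$, which is the ACC property. Chung and Lin [4] gave an $O(T^2)$ algorithm when the capacities are also non-decreasing. Section 4 uses the postponement idea of these works and of [11]. Dynamic programming over cumulative quantities appears in Kırca [9] and is developed by Mehiri et al. [10].

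For several levels with a capacity on production only, see van Hoesel et al. [12] and Hwang et al. [7]. Goisque and Rapine [6] treat capacitated levels with a constant batch size. The closest algorithm to ours is that of Ahmed et al. [1], who compute a shortest path through inventory vectors. For fixed $L$ and $K$ distinct capacities, their Theorem 3.1 gives $O(T^{4KL+4L+1})$ time for arbitrary concave costs. We use the same kind of graph. Non-speculative costs let us replace their spanning-tree analysis by a one-period rule, and they lower the exponent.

Our lower bound uses the standard passage from colouring to cliques (see Chen et al. [3]). We know of no earlier lower bound on the SCLSP exponent that grows faster than linearly in $L$.

## 3. Problem Statement

Let $D_t\ge0$ be the demand in period $t$, and put $D_{1t}=D_1+\dots+D_t$ and $W=D_{1T}$. Level $\ell$ has capacity $C^\ell>0$, activity $x^\ell_t$ and inventory $y^\ell_t$. With $x^{L+1}_t=D_t$, the problem is

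$$\min\sum_{\ell=1}^L\sum_{t=1}^T\left\{f^\ell_t(x^\ell_t)+h^\ell_t(y^\ell_t)\right\}\tag{P}$$

subject to

$$y^\ell_t=y^\ell_{t-1}+x^\ell_t-x^{\ell+1}_t,\qquad y^\ell_0=0,\tag{1}$$

$$0\le x^\ell_t\le C^\ell,\qquad y^\ell_t\ge0.\tag{2}$$

We assume feasibility. The cost functions are non-negative and concave on $[0,\infty)$ and vanish at zero. They are therefore non-decreasing and lower semicontinuous. Truncating all cumulative activities at $W$ increases no activity or inventory, so we also require $y^\ell_T=0$.

Put $h^0_t=0$. The costs are *non-speculative with respect to the transfer* if, for all $\ell$ and $k\le t$,

$$\begin{aligned}&f^\ell_k(a)+f^\ell_t(e)+\sum_{j=k}^{t-1}\left[h^\ell_j(u_j)+h^{\ell-1}_j(v_j)\right]\\&\quad\ge f^\ell_k(a-\varphi)+f^\ell_t(e+\varphi)+\sum_{j=k}^{t-1}\left[h^\ell_j(u_j-\varphi)+h^{\ell-1}_j(v_j+\varphi)\right]\end{aligned}\tag{3}$$

whenever $0<\varphi\le a$, $u_j\ge\varphi$, $v_j\ge0$, and either $e>0$, or $e=0$ and $\varphi=a$. These two cases are conditions (7.2) and (7.1) of [11]. The restriction $u_j\ge\varphi$ is implicit there, since the stationary example of [11] needs it. We assume (3) throughout.

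A *sequence* is the part of a level's plan between two consecutive zero inventories. It is ACC if only its first positive activity can be below capacity.

## 4. The optimal solutions under non-speculative costs

**Proposition 1.** Assume (3) and stationary capacities. Some optimal solution satisfies, for all $\ell$ and $t$, with $a=y^\ell_t+x^{\ell+1}_t$,

$$x^\ell_t=C^\ell\ \text{ if } a\ge C^\ell,\qquad\quad x^\ell_t\in\{0,a\}\ \text{ if } a<C^\ell.\tag{4}$$

**Proof.** The optimal solutions form a non-empty compact set. Choose one that maximizes $\sum_{\ell,t}t\,x^\ell_t$. Fix a level and omit its index.

Suppose that $y_{t-1}>0$ and $x_t<C$. Let $k<t$ be the last period with $x_k>0$, so that $y_k\ge\dots\ge y_{t-1}$.

1. If $x_t>0$, transfer $\min\{x_k,\,y_{t-1},\,C-x_t\}$ from period $k$ to period $t$.
2. If $x_t=0$ and $y_{t-1}\ge C$, transfer all of $x_k$ to period $t$.

Either transfer is feasible, because upstream stock only grows. By (3) it costs nothing extra, and it increases $\sum t\,x^\ell_t$. This contradicts our choice.

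Hence $y_{t-1}>0$ and $x_t<C$ together force $x_t=0$ and $y_{t-1}<C$. Since $a=y_{t-1}+x_t$, this is (4). ■

By case 1, a period with $0<x_t<C$ has $y_{t-1}=0$ and so opens its sequence. Every sequence is therefore ACC, which gives Proposition 2 of [11]. Case 1 does not use stationarity, so it also gives Proposition 1 of [11], where capacities may vary over time.

Rule (4), applied backwards from period $T$, also shows that integer demands and capacities admit an integer optimal solution.

## 5. The algorithm under non-speculative costs and stationary capacities

We build a layered graph whose nodes in layer $t$ are vectors $y_t=(y^1_t,\dots,y^L_t)$.

1. Layer $T$ contains only the zero vector.
2. For $t=T,\dots,1$ and each node $y_t$, apply (4) to $\ell=L,\dots,1$ in every possible way. Each of the at most $2^L$ outcomes determines $x_t$ and, by (1), a node $y_{t-1}$. Add an arc to that node, of length $\sum_\ell\{f^\ell_t(x^\ell_t)+h^\ell_t(y^\ell_t)\}$. Merge equal nodes by sorting.
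3. Return a shortest path from layer $T$ to the zero vector of layer $0$.

These paths are exactly the feasible solutions that obey (4). By Proposition 1, the result is optimal.

### 5.1. Counting the inventory vectors

Let $\kappa_\ell$ be the number of distinct values among $C^\ell,\dots,C^L$, and let $\kappa=\sum_\ell\kappa_\ell$. Arithmetic operations and cost evaluations take unit time.

**Proposition 2.** Assume (3) and stationary capacities, and fix $L$. The algorithm takes $O(T^{\kappa+1}\log T)$ time, where $\kappa\le L(L+1)/2$. This is $O(T^{3L})$ if $L\le4$ or if the capacities take at most three values.

**Proof.** Along a path from layer $T$, put $X^\ell_t=D_{1t}+y^\ell_t+\dots+y^L_t$ and $X^{L+1}_t=D_{1t}$. By (1), $X^\ell_{t-1}=X^\ell_t-x^\ell_t$. We make two observations.

First, let $t'\ge t$ be the first period with $y^\ell_{t'}=0$. By (4), the activities of level $\ell$ in periods $t+1,\dots,t'$ are all $0$ or $C^\ell$. Thus $X^\ell_t=X^{\ell+1}_{t'}-mC^\ell$ for an integer $0\le m\le t'-t$. Repeating this at the following levels, $X^\ell_t$ equals some $D_{1j}$ minus a combination of $\kappa_\ell$ capacities with coefficients in $\{0,\dots,T\}$.

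Second, any two paths satisfy $X^\ell_t-\bar X^\ell_t\le C^\ell+\dots+C^L$. We use downward induction on $t$ and $\ell$, the difference being zero for $t=T$ or $\ell=L+1$. If $x^\ell_{t+1}=C^\ell$, the difference is at most $X^\ell_{t+1}-\bar X^\ell_{t+1}$. Otherwise (4) gives $y^\ell_t<C^\ell$, and the difference is at most $C^\ell+X^{\ell+1}_t-\bar X^{\ell+1}_t$.

So, once $j$ and the other coefficients are fixed, the coefficient of the largest of these capacities has at most $L+1$ possible values. Hence $X^\ell_t$ takes at most $(L+1)(T+1)^{\kappa_\ell}$ values, and each layer has $O(T^\kappa)$ nodes. The time bound follows.

Finally, $\kappa_\ell\le L-\ell+1$ gives $\kappa\le L(L+1)/2$, which is at most $3L-2$ for $L\le4$. With at most three capacity values, $\kappa\le1+3(L-1)=3L-2$ as well. ■

In particular, a single level with given requirements is solved in $O(T^2\log T)$ time, within the $O(T^3)$ stated in [11].

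### 5.2. Two examples

Take $L=1$, $D_t=1$ and $C^1=T$. Split the horizon into intervals in any way, and produce the demand of each interval in its first period. This gives $2^{T-1}$ ACC plans. They cannot be listed in $O(T^3)$ time, as Section 5.1 of [11] requires.

Nor can the levels be optimized one after another. Take $L=T=2$, $D=(1,1)$, capacities $2$ and unit holding costs $2$. Let the set-up cost be $2$ at level 1 and $1$ at level 2. Level 2 alone prefers the plan $(1,1)$, which leads to a total cost of $6$. Using $(2,0)$ at both levels costs $5$.

## 6. A lower bound under concave holding costs

We reduce the clique problem to the SCLSP, with a clique size that is quadratic in $L$. Fix $L\ge3$, put $R=\lfloor(L-1)/2\rfloor$, and let $n\ge2$ be the number of vertices.

Read time backwards and call level $L+1-i$ *stage $i$*. The inventories become $L$ queues in series, which start and end empty. In each period the demand joins queue 1. Then stages $1,\dots,L$ in turn each move an amount from their own queue to the next one, stage $L$ moving it out of the system.

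Our costs will have the following property:

(∗) Activity costs are non-negative set-up charges that do not decrease in reversed time. In each period, all holding-cost slopes are non-negative, and every slope of stage $i$ is at least every slope of stage $i+1$.

This implies (3), since a transfer raises neither the set-up charges nor the holding costs.

### 6.1. Standard solutions

Divide the horizon into $N=2R^2+1$ *steps*, each with periods numbered $0,\dots,(N+4)n-1$. Step $\tau$ has a range $r_\tau\in\{0,n-1\}$ and a set of stages $F_\tau\subseteq\{2,\dots,L\}$. We take $r_N=0$ and $F_N=\{2,\dots,L\}$, and specify the others in Section 6.3.

Put $M=(N+1)n$. For a vector $b$ with $b_\tau\in\{0,\dots,r_\tau\}$, define

$$\nu_0=0,\qquad \nu_\tau=\tau M+r_1+\dots+r_{\tau-1}+b_\tau.$$

Then $M\le\nu_\tau-\nu_{\tau-1}\le M+2n-2$, and $\nu_N$ does not depend on $b$. Put

$$c_1=c=(\nu_N+2)(n^2+\dots+n^L),\qquad c_i=c_{i-1}-n^i\quad(2\le i\le L).$$

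The demand in step $\tau$ is $Mc$ in period $0$, $c$ in each of periods $1,\dots,r_\tau$, and zero afterwards. Stage 1 has capacity $W=c\nu_N$, and stage $i\ge2$ has capacity $c_i$.

The *standard solution* $S(b)$ acts as follows in step $\tau$.

- Stage 1 empties its queue in period $b_\tau$.
- In each of $\nu_\tau-\nu_{\tau-1}$ consecutive periods, starting with period $n$, every stage $i\ge2$ moves $c_i$.
- In the last period, the stages in $F_\tau$ *flush*, that is, empty their queues, in increasing order.

The full moves end before the last period. Each flush is positive and at most $(c-c_L)\nu_N<c_L$. Hence $S(b)$ is feasible.

Write $q_i(\tau)$ for queue $i$ at the end of step $\tau$. In $S(b)$, let $U_i(\tau)$ be the total flushed by stage $i$ up to then, with $U_1=0$. Stage $i$ has then moved $c_i\nu_\tau+U_i(\tau)$ in total, so

$$q_i(\tau)=U_{i-1}(\tau)-U_i(\tau)+n^i\nu_\tau\qquad(i\ge2).\tag{5}$$

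A flush sets $U_i(\tau)=U_{i-1}(\tau)+n^i\nu_\tau$, and otherwise $U_i$ is unchanged. All these quantities are therefore affine in $b$.

### 6.2. Costs that select a standard solution

Call a function $\Phi(b)$ *chargeable* if, with the queues of $S(b)$,

$$\Phi(b)=\sum_{i\ge2}\sum_\tau g_{i\tau}(q_i(\tau))+\sum_\tau\psi_\tau(b_\tau),$$

where $g_{i\tau},\psi_\tau:\mathbb Z\to\mathbb Z$ and each $g_{i\tau}$ is concave. Sums of chargeable functions are chargeable.

**Proposition 3.** For every chargeable $\Phi$ there are concave costs satisfying (∗) under which $S(b)$ costs $\Theta+\Phi(b)$, for a constant $\Theta$, and some $S(b)$ is optimal.

**Proof.** Normalize $g_{i\tau}(0)=0$, moving the constants into $\psi_1$. Interpolate $g_{i\tau}$ linearly on $[0,W]$ and continue it with its last slope.

*Costs of the stages $i\ge2$.* For any solution, let $B_i$ be the number of set-ups of stage $i$, and put

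$$A_i=\sum_{\tau:\,i\in F_\tau}q_i(\tau),\qquad Q_i=\sum_\tau q_i(\tau).$$

Let $\mu$ bound these quantities, $|\sum g_{i\tau}(q_i(\tau))|$ and the absolute slopes of the $g_{i\tau}$. Take an integer $\Omega>4\mu$ and charge

$$\Pi=\sum_{i=2}^L\Omega^{3(L-i)+1}\left(\Omega^2A_i+\Omega B_i+Q_i\right)+\sum_{i\ge2}\sum_\tau g_{i\tau}(q_i(\tau)).$$

This consists of stationary set-up charges and concave holding costs at the ends of steps, and it satisfies (∗). Among integer solutions, a lexicographically larger vector $(A_2,B_2,Q_2,\dots,A_L,B_L,Q_L)$ has a larger $\Pi$.

In $S(b)$ we have $A_i=0$, $B_i$ is constant and $Q_i$ is affine in $b$. Hence

$$\Pi(S(b))=\text{const}+\Phi(b)-\sum_\tau\psi'_\tau(b_\tau),$$

where $\psi'_\tau$ differs from $\psi_\tau$ by a linear function.

*Costs of stage 1.* Take an integer $H$ larger than the slopes of stage 2 and than $2(\max\Pi+\sum_\tau\max|\psi'_\tau|)$. Charge $Hq_1(\tau)$ at the end of each step. For a set-up in period $j$ of step $\tau$, charge

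$$Hc(\tau n+\bar\jmath)+\psi'_\tau(\bar\jmath),\qquad \bar\jmath=\min\{j,r_\tau\}.$$

These charges are non-decreasing and at least $H$, so (∗) holds. In $S(b)$, stage 1 pays $Hc(\tau n+r_\tau)+\psi'_\tau(b_\tau)$ in step $\tau$. The total cost of $S(b)$ is thus $\Theta+\Phi(b)$.

*Stage 1 is standard.* By Section 4 there is an integer optimal solution. Consider its step $\tau$.

If stage 1 is idle, it pays at least $HcM\ge Hc(\tau n+r_\tau)+H$. Otherwise let $j$ be the period of its last move, and put $b_\tau=\bar\jmath$. The final queue is at least $c(r_\tau-b_\tau)$, so the stage pays at least what it pays in $S(b)$. A longer queue or a second set-up adds at least $H$.

An excess of $H$ cannot be recovered through $\Pi$ and the $\psi'_\tau$. Hence stage 1 has the same cost and the same end-of-step totals as in some $S(b)$.

*The other stages are standard.* Suppose that stage $i-1$ has the end-of-step totals of $S(b)$. We claim that $(A_i,B_i,Q_i)$ is lexicographically at least its value in $S(b)$, with equality only if stage $i$ also has the totals of $S(b)$.

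We may assume $A_i=0$. Let $\alpha<\beta$ be consecutive flush steps of stage $i$ in $S(b)$, with $\alpha=0$ before the first one. Let $\alpha\le\tau<\beta$. During steps $\tau+1,\dots,\beta$, stage $i$ receives more than $c_i(\nu_\beta-\nu_\tau)$ and ends empty. It therefore needs at least $\nu_\beta-\nu_\tau+1$ set-ups in those steps.

Taking $\tau=\alpha$ and summing over these intervals shows that $B_i$ is at least its standard value. If equality holds, at most $\nu_\tau-\nu_\alpha$ set-ups remain for steps $\alpha+1,\dots,\tau$. Then every $q_i(\tau)$ is at least its standard value, and the claim follows.

By induction on $i$, either the optimal solution has a larger $\Pi$ than $S(b)$, which is impossible, or it has the same end-of-step queues and the same cost. ■

### 6.3. Encoding a clique

**Proposition 4.** Given a simple graph on $\{0,\dots,n-1\}$, one can choose the $r_\tau$, the $F_\tau$ and a chargeable $\Phi\ge0$ such that $\min\Phi=0$ exactly when the graph has a clique of size $R^2$.

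**Proof.** Let $V_i$ and $\hat q_i$ denote $U_i$ and $q_i$ minus their values at $b=0$. A concave function of $\hat q_i(\tau)$ is chargeable. By (5),

$$\hat q_i(\tau)=V_{i-1}-V_i+n^ib_\tau,$$

and a flush of stage $i$ sets $V_i$ to $V_{i-1}+n^ib_\tau$.

Run one *round* for each $p=2R,2R-2,\dots,2$. In round $p$, for $i=2,\dots,p$, perform two steps:

- a *write* step, with $r_\tau=n-1$ and $F_\tau=\{i\}$;
- a *clear* step, with $r_\tau=0$ and $F_\tau=\{i-1\}\setminus\{1\}$.

There are $1+3+\dots+(2R-1)=R^2$ write steps, and each chooses a vertex $b_\tau$. A write step appends this vertex to $V_{i-1}$ as base-$n$ digit number $i$, and stores the result in $V_i$. The clear step resets $V_{i-1}$ to zero.

Consequently, just before write step $(p,i)$, we have $V_j=0$ for all $j$ outside

$$J=(\{i-1\}\setminus\{1\})\cup\{p+2,p+4,\dots,2R\}.$$

Moreover, the digits $2,\dots,j$ of the numbers $V_j$, $j\in J$, are exactly the vertices chosen so far.

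Let $\tau$ be this write step. For $j\in J$, put $w=V_j$ and $z=w+n^{j+1}b_\tau$. Since $V_{j-1}=0$, we have $\hat q_j(\tau)=n^jb_\tau-w$. Expanding the squares gives

$$z^2=(n+1)\,w^2-n\,\hat q_j(\tau)^2+(n+1)\,n^{2j+1}b_\tau^2.$$

So $z^2$ is chargeable whenever $w^2$ is. Each round starts by storing $V_2=n^2b_\tau$, whose square is chargeable. Every later stored number is the $z$ belonging to $j=i-1$. By induction, all the squares $w^2$ and $z^2$ are chargeable.

The number $z$ is itself a shifted queue. It equals $\hat q_{j+1}(\tau)$ if $j\ge p+2$, and $\hat q_{i+1}(\tau+1)$ if $j=i-1$. For any $\chi:\mathbb Z\to\{0,1\}$, the function $\chi(z)-z^2$ is concave on $\mathbb Z$, because its second differences are at most $2-2=0$. Hence

$$\chi(z)=\left(\chi(z)-z^2\right)+z^2$$

is chargeable.

Define digit $m$ of an integer $z$ as $\lfloor z/n^m\rfloor\bmod n$. Let $\chi_j(z)=0$ if digit $j+1$ is adjacent in the graph to all the digits $2,\dots,j$, and let $\chi_j(z)=1$ otherwise. Let $\Phi$ be the sum of $\chi_j(z)$ over all write steps and all $j\in J$. Then $\Phi(b)=0$ exactly when the $R^2$ chosen vertices are pairwise adjacent, and hence distinct. ■

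For fixed $L$, the resulting instance has $T=N(N+4)n=O(n)$. Its data are integers of $O(\log n)$ bits, and its holding costs are given by the explicit formulas above. Building it, computing $\Theta$ from $S(0)$ and evaluating a cost all take time polynomial in $n$, with a degree independent of $L$.

We use the following consequence of the ETH, due to Impagliazzo et al. [8]: there is an $\eta>0$ such that 3-colourability of graphs with $v$ vertices cannot be decided in $O(2^{\eta v})$ time.

Below, an algorithm runs on an ordinary bit-cost machine and may call a subroutine for the cost functions. Its time bound may include a factor polynomial in the length of the numbers. Unit-cost algorithms that only add, subtract, compare and evaluate costs are also covered, since simulating them multiplies the exponent by at most a constant.

**Proposition 5.** Assume the ETH. There is a $\delta>0$ such that, for every sufficiently large fixed $L$, no algorithm solves the SCLSP with stationary capacities and concave costs satisfying (3) in $O(T^{\delta L^2})$ time. In particular, none does so in $O(T^{3L})$ time.

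**Proof.** Split the $v$ vertices of a graph into $R^2$ nearly equal groups. Form a new graph whose vertices are the proper 3-colourings of the individual groups. Join two of them if they belong to different groups and are compatible. The new graph has $n=O(3^{v/R^2})$ vertices, and it has a clique of size $R^2$ exactly when the original graph is 3-colourable.

By Propositions 3 and 4, this happens exactly when the SCLSP optimum equals $\Theta$. An $O(T^\theta)$ algorithm would therefore decide 3-colourability in $O(3^{\gamma(\theta+1)v/R^2})$ time, for an absolute constant $\gamma$. Hence $\gamma(\theta+1)\log_23>\eta R^2$. Since $R=\lfloor(L-1)/2\rfloor$, the result follows. ■

## 7. Conclusions and future research

With concave non-speculative costs and stationary capacities, one extremal argument gives the structural results of [11] and reduces each decision to at most two options. The resulting algorithm meets the $O(T^{3L})$ bound for up to four levels, and for any fixed number of levels with at most three distinct capacities. For general capacities and concave costs its exponent is quadratic in $L$, and under the ETH this order of growth is optimal.

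Two questions remain open here. Our reduction needs nonlinear holding costs, so an exponent linear in $L$ may still be possible when holding costs are linear. We also do not determine the smallest $L$ for which the $O(T^{3L})$ bound fails under the ETH; Proposition 2 shows that it is at least five.
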